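# Quantum Network Achievability via Analytic Likelihood Coders

Claude

*Autonomous unpublished manuscript*

## Abstract

The technique of Yassaee, Aref and Gohari bounds the success probability of a classical network by a product with one factor for each encoder and decoder. Beigi and Gohari extended it to a single quantum decoder and left networks open, notably channels with state and Marton coding. We construct a quantum likelihood coder for which the product rule holds for any number of terminals, acting in parallel or in sequence on arbitrarily entangled finite-dimensional systems. Our codebooks are random sets whose elements are included independently. A terminal that searches one codebook contributes exactly the classical factor. A terminal that searches $r$ codebooks jointly loses a constant depending only on $r$.

We obtain product-form one-shot bounds for channels with a quantum state and for Marton coding with private messages, and a Poisson matching lemma for quantum measurements with a dimension-free constant. Two further consequences come with converses. For fixed numbers of sources and quantum decoders, random binning attains the optimal success probability of distributed compression up to a constant factor. Two-party local simultaneous state discrimination is approximated within a factor of five by a semidefinite program, and shared entanglement helps by at most this factor.

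## 1 Introduction

The stochastic likelihood coder of Yassaee et al. [1] turns many one-shot coding theorems into short computations. We recall it in the form used below. Each label $x$ of a finite set belongs to the codebook $\mathcal C$ independently with probability $p_x$. From its observation, a terminal computes weights $A_x\ge0$ with $\sum_xp_xA_x\le1$, and it outputs $x\in\mathcal C$ with probability $A_x/\sum_{y\in\mathcal C}A_y$. If $k$ terminals use the same codebook, convexity of $1/(y_1\cdots y_k)$ and Jensen's inequality give

$$\Pr[\text{all output }x]\ \ge\ p_x\prod_{v=1}^k\frac{A^v_x}{1+(1-p_x)A^v_x}.\tag{1}$$

Each terminal can therefore be designed separately. No union bound is taken, so the result captures the correlation between error events and remains informative when success is unlikely.

Beigi and Gohari [2] identified this coder with the pretty good measurement and analyzed it through the convexity of the exponential of collision relative entropy. Their argument treats one decoder. They observed that channels with state and Marton coding would need new tools. The difficulty is that several measurements depend on the same codewords, act on entangled systems, and may disturb the state seen by later terminals.

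**Our contributions:** We prove a quantum version of (1). For weights that are positive operators, we construct measurements $\{E^v_x\}$ with outcomes in $\mathcal C$ such that

$$\mathbb E\Big[\bigotimes_{v=1}^kE^v_x\Big]\ \ge\ p_x\bigotimes_{v=1}^k\frac{A^v_x}{I+(1-p_x)A^v_x}.\tag{2}$$

This is an operator inequality, so it applies to every entangled state. The rule behind it also covers measurements made in sequence (Theorems 1 and 2).

The coder is a race in which codeword $x$ absorbs the state at rate $A_x$. We encode the codebook in random phases and add a Hamiltonian, namely the harmonic conjugate of the total absorption rate. For commuting weights the Hamiltonian does not affect who wins. In general it makes the Kraus operators holomorphic in the phases. Jensen's *formula* then does the work of Jensen's inequality, and no operator convexity is needed.

Theorem 3 extends the rule to terminals that search $r$ codebooks jointly, at the price of a constant depending only on $r$. Theorem 4 is a quantum version, up to a constant depending on the number of parties, of the Poisson matching lemma of Li and Anantharam [3].

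We apply these tools to the two problems named in [2]: channels with state, and Marton coding with private messages (Theorems 5 and 6). We evaluate the bounds to second order for classical states and for two receivers, respectively (Theorem 7). Finally, we characterize distributed compression and local simultaneous state discrimination up to factors that depend only on the numbers of terminals (Theorems 8 and 9).

**Related works:** Strong one-shot bounds are known for a single decoder [4, 5, 6]. One-shot quantum network bounds appear in [7, 8, 9], a recent simultaneous decoder in [10], and a likelihood encoder for quantum broadcast channels in [11]. To our knowledge, existing quantum network bounds add up the errors of the individual steps, and none gives a dimension-free product rule. Multiplicative guarantees for one decoder were obtained in [12, 13] with losses that depend on the dimension.

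Analytic cut-offs built from conjugate functions are a standard device in Hardy space theory [14]. Norms like that of Theorem 3 occur in noncommutative probability [15], and the truncate-and-correct step in its proof follows an idea used by Haagerup and Musat [16].

### 1.1 Notation

Alphabets are finite, quantum systems have finite dimension, and logarithms are natural. We write $[k]=\{1,\dots,k\}$ and $\operatorname{Re}H=(H+H^\dagger)/2$. A sub-POVM is a family of positive operators with sum at most $I$; the missing outcome counts as an error. Fractions involve only commuting operators, and identity factors are often omitted. For a coding problem, $P^*$ is the supremum over unassisted codes of the average probability that all decoders are correct. Shared randomness does not change $P^*$, since its best value can be fixed.

## 2 Analytic likelihood coders

Let $\mathcal X_1,\dots,\mathcal X_r$ be disjoint label sets, and let $0<p_x\le1$ for each label $x$. Give each label an independent uniform phase $z_x$ on the unit circle. The $l$-th codebook is

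$$\mathcal C_l=\{x\in\mathcal X_l:\ |\arg z_x|<\pi p_x\},$$

so $x$ is included with probability $p_x$. All terminals know the phases. Define

$$w_x(z)=\frac1{2\pi}\int_{-\pi p_x}^{\pi p_x}\frac{e^{i\phi}+z}{e^{i\phi}-z}\,d\phi .$$

This function is holomorphic in the unit disc, has nonnegative real part, and satisfies $w_x(0)=p_x$. It extends continuously to the circle except at the ends of the arc. On the circle, $\operatorname{Re}w_x$ is the indicator of the arc. We ignore null sets of phases throughout.

**Definition 1.** Fix one *true label* $x_l$ in each $\mathcal X_l$ and condition on $x_l\in\mathcal C_l$ for all $l$. Let $z^{(l)}$ be the phases of the other labels of $\mathcal X_l$. A bounded measurable matrix-valued function $F$ of the phases is *analytic with center $F_0$* if there are functions $F=F^{(0)},F^{(1)},\dots,F^{(r)}=F_0$ with the following property. For each $l$, with all other phases fixed, $F^{(l-1)}$ is the radial boundary value of a bounded holomorphic function of $z^{(l)}$ on the polydisc, whose value at the origin is $F^{(l)}$.

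We start with a terminal that uses one codebook $\mathcal C\subseteq\mathcal X$.

**Theorem 1.** Let $A_x\ge0$ be operators with $\sum_xp_xA_x\le I$, and put

$$T_x=\frac{A_x}{I+(1-p_x)A_x}.$$

There are operators $K_x(z)$, $x\in\mathcal C$, such that $\sum_{x\in\mathcal C}K_x^\dagger K_x\le I$ and, with $x$ as the true label, $K_x$ is analytic with center $T_x^{1/2}$.

We call the instrument $\{K_x\}$ the *coder with weights $A_x$*.

*Proof.* Define

$$H=I+\sum_{y\in\mathcal X}\big(w_y(z_y)-p_y\big)A_y .$$

Then $\operatorname{Re}H\ge\sum_y\operatorname{Re}w_y(z_y)A_y$. The right side is positive semidefinite on the polydisc and equals $\sum_{y\in\mathcal C}A_y$ on the torus. For $x\in\mathcal C$ let

$$H_x=I+(w_x(z_x)-p_x)A_x,\qquad R_x=\operatorname{Re}H_x=I+(1-p_x)A_x .$$

Thus $H_x$ is the value of $H$ when all variables except $z_x$ vanish. Define maps from the Hilbert space $\mathcal H$ into $L^2([0,\infty);\mathcal H)$ by

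$$(V_x\psi)(t)=\sqrt{2A_x}\,e^{-tH}\psi,\qquad (U_x\psi)(t)=\sqrt{2R_x}\,e^{-tH_x}\psi .$$

Integrating the identity

$$-\frac d{dt}\|e^{-tH}\psi\|^2=2\big\langle e^{-tH}\psi,(\operatorname{Re}H)\,e^{-tH}\psi\big\rangle$$

gives $\sum_{x\in\mathcal C}V_x^\dagger V_x\le I$. The same identity for $H_x$ shows that $U_x$ is an isometry. Hence the operators

$$K_x=U_x^\dagger V_x=2\sqrt{R_xA_x}\int_0^\infty e^{-tH_x^\dagger}e^{-tH}\,dt\tag{3}$$

satisfy $\sum_{x\in\mathcal C}K_x^\dagger K_x\le I$.

Now fix $z_x$ and let the other variables range over the polydisc. We have $\|e^{-tH}\|\le1$ and $\|e^{-tH_x^\dagger}\|\le e^{-t}$. So (3) is bounded and holomorphic, and it has the required boundary values by dominated convergence. At the origin $H=H_x$, and every operator in (3) is a function of $A_x$. The integral is then $(2R_x)^{-1}$, and $K_x=(A_x/R_x)^{1/2}$. ∎

The next statement replaces the convexity of $1/(y_1\cdots y_k)$.

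**Theorem 2 (product rule).** Sums, products and tensor products of analytic functions are analytic, and their centers are the corresponding sums, products and tensor products. Let $F$ be analytic with a constant center $F_0$, and let $Y_1,\dots,Y_m$ be any random variables taking finitely many positive values. Then for every vector $\psi$,

$$\mathbb E\,\frac{\|F\psi\|^2}{Y_1\cdots Y_m}\ \ge\ \frac{\|F_0\psi\|^2}{\mathbb EY_1\cdots\mathbb EY_m},\tag{4}$$

where expectations are conditioned as in Definition 1.

*Proof.* The first claim holds because evaluation at the origin respects these operations. For the second, assume $F_0\psi\ne0$ and put $f=\langle F_0\psi,F\psi\rangle/\|F_0\psi\|$. Then $|f|\le\|F\psi\|$, and $f$ is analytic with center $\|F_0\psi\|$.

The logarithm of the modulus of a holomorphic function is subharmonic in each variable. Its value at the origin is therefore at most its mean over the torus of any radius $s<1$. For bounded functions, Fatou's lemma extends this to $s=1$. Applying it to $z^{(1)},\dots,z^{(r)}$ in turn gives $\mathbb E\log\|F\psi\|\ge\log\|F_0\psi\|$. The left side of (4) is at least

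$$\exp\Big(2\,\mathbb E\log\|F\psi\|-\sum_i\mathbb E\log Y_i\Big),$$

and $\mathbb E\log Y_i\le\log\mathbb EY_i$. ∎

To use this in a network, purify the input and dilate every channel to an isometry. The isometries may depend on the true labels but not on the phases. The probability that all quantum coders return the true labels is $\|F\psi\|^2$, where $F$ is a product of these isometries and the operators $K_x$. Theorem 2 lets us replace every $K_x$ by $T_x^{1/2}$. Each classical likelihood coder contributes its denominator as one of the $Y_i$.

In particular, (2) follows by taking $E^v_x=(K^v_x)^\dagger K^v_x$ for $x\in\mathcal C$ and $E^v_x=0$ otherwise.

### 2.1 Searching several codebooks

For a function $f$ of variables $(x_l)_{l\in\mathcal V}$ and a set $\mathcal S\subseteq\mathcal V$, let

$$\mu_{\mathcal S}f=\sum_{(x_l)_{l\in\mathcal S}}\Big(\prod_{l\in\mathcal S}p_{x_l}\Big)f .$$

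This is a function of the remaining variables, and $\mu_\emptyset f=f$. For a matrix-valued function $t$, possibly rectangular, define

$$\|t\|_{\mathcal V}=\max_{\mathcal S\subseteq\mathcal V}\ \max_x\ \big\|\mu_{\mathcal S}(t^\dagger t)(x)\big\|^{1/2}.$$

**Theorem 3.** There is a constant $C_r$, depending only on $r$, with the following property. For every family of matrices $t_x$, $x\in\mathcal X_1\times\cdots\times\mathcal X_r$, there are matrices $K_x(z)$, $x\in\mathcal C_1\times\cdots\times\mathcal C_r$, such that $K_x$ is analytic with center $t_x$ for the true labels $x$, and

$$\sum_xK_x^\dagger K_x\le C_r\|t\|_{[r]}^2\,I .$$

**Remark 1.** The bound is optimal up to $C_r$. Indeed, suppose $\sum_xK_x^\dagger K_x\le cI$. Average this inequality, given that the true labels outside $\mathcal S$ are in their codebooks. By (4) we get $\mu_{\mathcal S}(t^\dagger t)\le cI$.

For a classical coder with weights $A$, Jensen's inequality gives the factor $T=A/\sum_{\mathcal S}\mu_{\mathcal S}A$, which satisfies $\|T^{1/2}\|_{[r]}\le1$. So Theorem 3 recovers the classical factor up to $C_r$.

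*Proof of Theorem 3.* We use two inequalities:

$$\|ab\|_{\mathcal V\cup\mathcal W}\le\|a\|_{\mathcal V}\|b\|_{\mathcal W},\qquad
\|\mu_{\mathcal S}(a^\dagger b)\|_{\mathcal W\setminus\mathcal S}\le\|a\|_{\mathcal V}\|b\|_{\mathcal W},\tag{5}$$

where the second requires $\mathcal S\subseteq\mathcal V\subseteq\mathcal W$. For the first, note that $\mu_{\mathcal S\setminus\mathcal W}(b^\dagger a^\dagger ab)\le\|a\|_{\mathcal V}^2\,b^\dagger b$ for any $\mathcal S\subseteq\mathcal V\cup\mathcal W$, and apply $\mu_{\mathcal S\cap\mathcal W}$. The second follows from the Cauchy–Schwarz inequality $c^\dagger c\le\|a\|_{\mathcal V}^2\,\mu_{\mathcal S}(b^\dagger b)$ for $c=\mu_{\mathcal S}(a^\dagger b)$.

We handle the last codebook first. Write $x=(x_1,\dots,x_{r-1})$ and $y=x_r$, and for now use only the phases of $\mathcal X_r$. Consider families $t'_{x,y}(z)$ that vanish for $y\notin\mathcal C_r$. Stack them over $y$ into a column $t'_x(z)$, and define the *cost* of $t'$ as $\sup_z\|t'(z)\|_{[r-1]}$. Call $t'$ a *lift* of $t$ if $t'_{x,y}$ is analytic with center $t_{x,y}$ for the true label $y$.

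Fix the label sets, probabilities and matrix sizes. Let $\kappa$ be the infimum of the constants $c$ such that every $t$ has a lift of cost at most $c\|t\|_{[r]}$. The lift $\mathbf 1_{\{y\in\mathcal C_r\}}t_{x,y}$ shows that $\kappa<\infty$. We bound $\kappa$ in terms of $r$ alone. By scaling, assume $\|t\|_{[r]}=\delta$, where $\delta^2=2^{-r}/9$.

*Step 1: an analytic truncation.* Let $\tilde w_y=2w_y/(1+w_y)$. Then $|\tilde w_y|\le2$, $\operatorname{Re}\tilde w_y\ge0$ and $0\le\tilde w_y(0)\le2p_y$. Moreover, $\operatorname{Re}\tilde w_y(z_y)\ge1$ if $y\in\mathcal C_r$. Put

$$H(x)=\sum_y\tilde w_y(z_y)\,t_{x,y}^\dagger t_{x,y},\qquad\Gamma_{\mathcal S}=\sum_{\mathcal R\subseteq\mathcal S}\mu_{\mathcal R},\qquad\Gamma=\Gamma_{[r-1]}.$$

For vector-valued functions of $x$, let $\langle f,g\rangle_{\mathcal S}=\mu_{\mathcal S}\langle f,g\rangle$, with the variables outside $\mathcal S$ fixed. The form

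$$\langle f,\Gamma_{\mathcal S}g\rangle_{\mathcal S}=\sum_{\mathcal R\subseteq\mathcal S}\mu_{\mathcal S\setminus\mathcal R}\langle\mu_{\mathcal R}f,\mu_{\mathcal R}g\rangle\tag{6}$$

is positive definite. For the inner product $\langle\cdot,\cdot\rangle_{[r-1]}$ we thus have $\operatorname{Re}(\Gamma^{-1}+H)\ge\Gamma^{-1}>0$. It follows that

$$Z+\Gamma(HZ)=I\tag{7}$$

has a unique matrix-valued solution $Z(x)$, which is bounded and holomorphic in $z$.

*Step 2: the cost of the truncation.* Fix a unit vector $\psi$. Put $g=Z\psi$, $f=Hg$ and $e_{\mathcal S}=\langle f,\Gamma_{\mathcal S}f\rangle_{\mathcal S}$. Pairing (7) with $f$ gives

$$\langle f,g\rangle_{\mathcal S}+e_{\mathcal S}=\langle\mu_{\mathcal S}f,\psi\rangle-\sum_{\emptyset\ne\mathcal R\subseteq[r-1]\setminus\mathcal S}\langle f,\Gamma_{\mathcal S}\mu_{\mathcal R}f\rangle_{\mathcal S}.$$

By (6), $\|\mu_{\mathcal S}f\|^2\le e_{\mathcal S}$ and $\langle\mu_{\mathcal R}f,\Gamma_{\mathcal S}\mu_{\mathcal R}f\rangle_{\mathcal S}\le e_{\mathcal S\cup\mathcal R}$. Taking real parts and applying Cauchy–Schwarz to the form (6), we obtain

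$$\mu_{\mathcal S}\sum_{y\in\mathcal C_r}\|t_{x,y}\,g(x)\|^2+e_{\mathcal S}\ \le\ \sqrt{e_{\mathcal S}}\,\Big(1+\sum_{\mathcal S'\supsetneq\mathcal S}\sqrt{e_{\mathcal S'}}\Big).$$

Downward induction from $\mathcal S=[r-1]$ bounds every $e_{\mathcal S}$, and hence the first term, by a function of $r$. So the family $\mathbf 1_{\{y\in\mathcal C_r\}}t_{x,y}Z(x)$ has cost at most some $d_r$ depending only on $r$.

*Step 3: correcting the center.* Set all variables except $z_y$ to zero. Then $H$ becomes

$$H_0(x)=\sum_{y'}\tilde w_{y'}(0)\,t_{x,y'}^\dagger t_{x,y'}+\omega_y\,t_{x,y}^\dagger t_{x,y},$$

where $\omega_y=\tilde w_y(z_y)-\tilde w_y(0)$ satisfies $|\omega_y|\le4$.

Let $U$ be a function of a subset $\mathcal V$ of the variables $(x,y)$, and let $\mathcal S\subseteq[r-1]$. Apply (5), treating $y'$ as one more variable. It shows that $\mu_{\mathcal S}(H_0U)=U'+\omega_yU''$, where $U'$ and $U''$ are again such functions, with norms at most $2\delta^2\|U\|_{\mathcal V}$ and $\delta^2\|U\|_{\mathcal V}$. So one application of $\Gamma H_0$ multiplies the total norm of the terms, coefficients included, by at most $6\cdot2^{r-1}\delta^2=1/3$.

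The constant function $I$ has $\mathcal V=\emptyset$ and norm one. Therefore $\sum_{n\ge0}(-\Gamma H_0)^nI$ converges and solves (7). The center of $t_{x,y}Z(x)$ thus has the form

$$t_{x,y}+\sum_j\gamma_j(y,z_y)\,t^{(j)}_{x,y},\qquad|\gamma_j|\le1,\qquad\sum_j\|t^{(j)}\|_{[r]}\le\delta/2,$$

where the $\gamma_j$ are scalars and the $t^{(j)}$ do not depend on the phases.

Lift each $t^{(j)}$ at cost at most $\frac32\kappa\|t^{(j)}\|_{[r]}$, multiply by $\gamma_j$, and subtract the results from the truncation. Multiplication by $\gamma_j$ preserves analyticity and does not increase the cost, and the series converges uniformly. We obtain a lift of $t$ of cost at most $d_r+\frac34\kappa\delta$. Since $t$ was arbitrary, $\kappa\delta\le d_r+\frac34\kappa\delta$. Hence $\kappa\le4d_r/\delta$.

*Step 4: induction on $r$.* The case $r=0$ is trivial. Take a lift $t'$ of cost at most $(5d_r/\delta)\|t\|_{[r]}$. For each value of the phases of $\mathcal X_r$, apply the theorem for $r-1$ codebooks to the columns $t'_x$. Let $K_{x,y}$ be the $y$-th block of the resulting matrix. After the first $r-1$ steps of Definition 1 it becomes $t'_{x,y}$, and after the last step it becomes $t_{x,y}$.

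The choice can be made measurable at the cost of a factor of two in norm. The relevant ball of $\|\cdot\|_{[r-1]}$ lies in the convex hull of finitely many points of the doubled ball. Apply the induction hypothesis only to those points, and combine the results with measurable convex coefficients. ∎

### 2.2 A matching lemma for measurements

The Poisson matching lemma [3] lets two parties, who know distributions $P$ and $Q$ respectively, both output $x$ with probability at least $(1/P(x)+1/Q(x))^{-1}$. We prove an analogue for measurements on different systems. Below, $(\sum_vb_v/\lambda_v)^{-1}$ is zero if some $\lambda_v=0$, and this function is applied to operators on different tensor factors.

**Theorem 4.** Fix an alphabet $\mathcal X$ and numbers $b_1,\dots,b_k,\eta>0$. Using shared randomness, each party $v$ can convert any sub-POVM $\{\Lambda^v_x\}$ into a random sub-POVM $\{E^v_x\}$, without knowing the other parties' sub-POVMs, so that for every $x$

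$$\mathbb E\Big[\bigotimes_vE^v_x\Big]\ \ge\ \prod_v(1-e^{-b_v})\,\Big(\sum_v\frac{b_v}{\Lambda^v_x}\Big)^{-1}-\eta I.\tag{8}$$

*Proof.* Let $f_v(s,\lambda)=(1-e^{-b_v})e^{-b_vs/\lambda}$, with $f_v(s,0)=0$. Expanding in a geometric series gives

$$\int_0^\infty\frac{f_v(s,\lambda)}{1-f_v(s,\lambda)}\,ds=\lambda .$$

Use labels $(x,j)$ with $j\in[N]$, each included with probability $h$. Party $v$ runs the coder with weights

$$A^v_{x,j}=\frac{f_v(jh,\Lambda_x^v)}{I-f_v(jh,\Lambda_x^v)}$$

and outputs the first coordinate of the label. The integrand above decreases in $s$, so $\sum_{x,j}hA^v_{x,j}\le\sum_x\Lambda^v_x\le I$. Also $T^v_{x,j}\ge f_v(jh,\Lambda^v_x)$. Keeping only the events in which all parties select the same $j$, we get from (2)

$$\mathbb E\Big[\bigotimes_vE^v_x\Big]\ge\sum_{j=1}^Nh\bigotimes_vf_v(jh,\Lambda^v_x).$$

For $\lambda_v\in[0,1]$, the function $\prod_vf_v(s,\lambda_v)$ decreases in $s$ and is at most $e^{-b_1s}$. Its integral is the main term of (8). The Riemann sum falls short of it by at most $h+e^{-b_1Nh}/b_1$, which is below $\eta$ for suitable $h$ and $N$. ∎

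## 3 One-shot achievable bounds for channels with state and broadcast channels

Let $\mathcal N_{XS\to B}$ be a quantum channel with input $X$ and state system $S$. The encoder holds the part $S'$ of a state $\rho_{S'S}$ and sends one of $M$ messages. A measurement of $S'$ may affect the state on which the channel acts.

Fix an instrument $\{\mathcal F_u\}$ from $S'$ to $X$ and a distribution $q(u)>0$. Put $L'_u=\mathcal F_u^\dagger(I)/q(u)$. Let $L_u\ge0$ be any operators on $B$ with $\sum_uq(u)L_u\le I$. These two families play the role of likelihood ratios at the encoder and the decoder.

**Theorem 5.** For every $J>0$, with $D_u=(I+L'_u/J)^{-1/2}$,

$$P^*\ \ge\ \sum_u\operatorname{tr}\Big[\frac{L_u}{L_u+MJ}\ \mathcal N\circ\mathcal F_u\big(D_u\,\rho_{S'S}\,D_u\big)\Big].\tag{9}$$

Suppose now that $S$ is classical and known to the encoder. Let $q(u,s)$ extend its distribution, and let $\rho^{u,s}$ be the output when the state is $s$ and the input is a chosen function of $(u,s)$. Then for every $\beta\ge1$,

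$$P^*\ \ge\ \Big(1-\frac1\beta\Big)\sum_{u,s}q(u,s)\operatorname{tr}\Big[\rho^{u,s}\frac{L_u}{L_u+\beta^2M\,q(u|s)/q(u)}\Big].\tag{10}$$

For a classical channel and the usual likelihood ratios, (9) is exactly the Gelfand–Pinsker bound of [1, Theorem 2].

*Proof.* Use labels $(m,u,j)$ with $j\in[N]$ and inclusion probability $Jq(u)/N$. By polar decomposition there are channels $\mathcal G_u$ with

$$\mathcal F_u(\cdot)=q(u)\,\mathcal G_u\big(\sqrt{L'_u}\,\cdot\,\sqrt{L'_u}\big).$$

To send $m$, the encoder runs the coder on $S'$ with weights $L'_u/J$ on the labels that start with $m$, and zero on the others. On outcome $(m,u,j)$ it applies $\mathcal G_u$. The decoder runs the coder with weights $L_u/(MJ)$ on all labels. Both families satisfy the hypothesis of Theorem 1.

Let $T'_u$ and $T_u$ be the operators that Theorem 1 assigns to the encoder and the decoder. By Theorem 2, the two select the same label with probability at least

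$$\sum_uJq(u)\operatorname{tr}\Big[T_u\ \mathcal N\circ\mathcal G_u\big(\sqrt{T'_u}\,\rho_{S'S}\sqrt{T'_u}\big)\Big].$$

As $N\to\infty$, we have $T'_u\to D_u^2L'_u/J$ and $T_u\to L_u/(L_u+MJ)$. This proves (9).

For (10), apply Theorem 4 on the alphabet of pairs $(m',u)$. The encoder uses the scalars $\mathbf 1_{\{m'=m\}}q(u|s)$ with $b_1=1/\beta$. The decoder uses $q(u)L_u/M$ with $b_2=\beta$. Let $\eta\to0$, and note that $\beta(1-e^{-1/\beta})$ and $1-e^{-\beta}$ are both at least $1-1/(2\beta)$. ∎

Next consider a quantum broadcast channel with $k$ receivers. Receiver $v$ holds $B_v$ and wants a private message from $[M_v]$. Fix a distribution $q(u)$ of $u=(u_1,\dots,u_k)$ with positive marginals, and a channel input for each $u$. Let $\rho^u$ be the resulting output, which may be entangled.

**Theorem 6.** Let $J_v>0$, and let $L^v_{u_v}\ge0$ be operators on $B_v$ with $\sum_{u_v}q(u_v)L^v_{u_v}\le I$. For $\mathcal S\subseteq[k]$ put $J_{\mathcal S}=\prod_{v\in\mathcal S}J_v$ and $\ell_{\mathcal S}(u)=q(u_{\mathcal S})/\prod_{v\in\mathcal S}q(u_v)$, with $J_\emptyset=\ell_\emptyset=1$. Then

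$$P^*\ \ge\ \sum_u\frac{q(u)}{\sum_{\mathcal S\subseteq[k]}\ell_{\mathcal S}(u)/J_{\mathcal S}}\ \operatorname{tr}\Big[\rho^u\bigotimes_{v=1}^k\frac{L^v_{u_v}}{L^v_{u_v}+M_vJ_v}\Big].\tag{11}$$

For two classical receivers this is the Marton bound of [1, Corollary 1], except for additional terms $1/J_1+1/J_2$ in the first denominator. They arise because our codebooks have random sizes.

*Proof.* Codebook $v$ has labels $(m_v,u_v,j)$ with $j\in[N]$, included with probability $J_vq(u_v)/N$. Receiver $v$ runs the coder with weights $L^v_{u_v}/(M_vJ_v)$.

The encoder considers all tuples of codewords that carry the given messages. It selects one with probability $\ell_{[k]}(u)/Y$, where $Y$ is the sum of $\ell_{[k]}$ over these tuples, and sends the input for $u$. If $Y=0$ it sends an arbitrary input.

Condition on a fixed tuple with $q(u)>0$ being in the codebooks. The tuples that agree with it exactly on $\mathcal S$ contribute at most $J_{[k]\setminus\mathcal S}\,\ell_{\mathcal S}(u)$ to $\mathbb EY$. Hence

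$$\mathbb EY\le J_{[k]}\sum_{\mathcal S}\ell_{\mathcal S}(u)/J_{\mathcal S}.$$

Apply (4) with this $Y$, taking $F$ to be the tensor product of the receivers' Kraus operators. For a given $u$, the inclusion probabilities of the $N^k$ tuples, multiplied by $\ell_{[k]}(u)$, sum to $J_{[k]}q(u)$. Summing over $u$ and letting $N\to\infty$ gives (11). ∎

### 3.1 Second order asymptotics

Let $W$ be a random variable and $\rho^W$ a state on $B_1\cdots B_k$. Let $U_1,\dots,U_k$ be functions of $W$, and let $\imath_0$ be a real function of $W$. Write $\rho_v$ for the average state of $B_v$ and $\rho_v^u$ for its state given $U_v=u$. Define

$$\imath_v=\log\rho_v^{U_v}-\log\rho_v,$$

with logarithms taken on supports. The observables $\imath_0,\dots,\imath_k$ commute. Denote their means by $\bar\imath_v$, and let $(G_0,\dots,G_k)$ be a centered Gaussian vector with their covariance matrix.

**Lemma 1.** For $n$ independent copies there are operators $L^v_{u^n}\ge0$ on $B_v^n$ with $\mathbb E\,L^v_{U_v^n}\le I$, such that the commuting observables

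$$\frac1{\sqrt n}\Big(\sum_i\imath_0(W_i)-n\bar\imath_0,\ \ \log L^1_{U_1^n}-n\bar\imath_1,\ \dots,\ \log L^k_{U_k^n}-n\bar\imath_k\Big)$$

converge in distribution to $(G_0,\dots,G_k)$.

*Proof.* We use Hayashi's pinching argument [17]. Restrict $B_v$ to the support of $\rho_v$. Let $\sigma=\rho_v^{\otimes n}$ and $\tau=\bigotimes_i\rho_v^{u_i}$, and let $\hat\tau$ be the pinching of $\tau$ by the eigenspaces of $\sigma$. Set $L^v_{u^n}=\sigma^{-1}\hat\tau$, which has mean $I$. The pinching inequality gives $\tau\le\nu\hat\tau$ with $\nu=(n+1)^{\dim B_v}$.

Let $(\lambda_a,e_a)$ and $(\hat\lambda_b,\hat e_b)$ be the eigensystems of $\tau$ and $\hat\tau$. Let $\xi=\log(\lambda_a/\hat\lambda_b)$ with probability $\lambda_a|\langle e_a,\hat e_b\rangle|^2$. Then $\mathbb Ee^\xi=\operatorname{tr}[\tau^2\hat\tau^{-1}]\le\nu$ and $\mathbb Ee^{-\xi}\le1$, so $\Pr[|\xi|>c]\le(\nu+1)e^{-c}$. For $s=O(n^{-1/2})$ it follows that, uniformly in $u^n$,

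$$\|(\hat\tau^{is}-\tau^{is})\tau^{1/2}\|_2^2=\mathbb E|e^{is\xi}-1|^2\to0 .$$

Before centering and scaling, the joint characteristic function is

$$\mathbb E\ e^{is_0\sum_i\imath_0(W_i)}\operatorname{tr}\Big[\rho^{W^n}\bigotimes_v\sigma_v^{-is_v}\hat\tau_v^{is_v}\Big].$$

Take all $s_v=O(n^{-1/2})$. By Cauchy–Schwarz and the preceding estimate, replacing each $\hat\tau_v$ by $\tau_v$ changes this by $o(1)$. The result is the $n$-th power of a single-letter expression, in which receiver $v$ contributes

$$I+is_v\imath_v-\frac{s_v^2}2\Big(\imath_v^2-[\log\rho_v,\log\rho_v^{U_v}]\Big)+O(|s_v|^3).$$

The commutator has zero trace against $\rho_v^{U_v}$. So the single-letter expression agrees to second order with the characteristic function of $(\imath_0,\dots,\imath_k)$. Lévy's continuity theorem completes the proof. ∎

**Theorem 7.** Consider $n$ uses of a memoryless channel.

(a) For i.i.d. classical states known noncausally to the encoder, take $W=(U,S)$, $U_1=U$ and $\imath_0=\log\frac{q(U|S)}{q(U)}$. For $0<\epsilon<1$, the largest number $M^*$ of messages with error at most $\epsilon$ satisfies

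$$\log M^*\ge n\big(I(U;B)-I(U;S)\big)+\sqrt{n\operatorname{Var}(\imath_1-\imath_0)}\;\Phi^{-1}(\epsilon)-o(\sqrt n),$$

where $\Phi$ is the standard normal distribution function.

(b) For a broadcast channel with two receivers, take $W=(U_1,U_2)$ and $\imath_0=\log\ell_{\{1,2\}}$. Suppose that $J_1,J_2\to\infty$ and that, up to $o(\sqrt n)$,

$$\log J_1J_2=nI(U_1;U_2)+a_0\sqrt n,\qquad\log M_vJ_v=nI(U_v;B_v)+a_v\sqrt n .$$

Then $\liminf_nP^*\ge\Pr[G_0<a_0,\ G_1>a_1,\ G_2>a_2]$.

These extend the second order terms of Scarlett [18] and of [1, Theorem 5] to quantum outputs.

*Proof.* Use the operators of Lemma 1. For (b), each of the three factors in (11) tends to one, uniformly on the event that the three inequalities hold for the normalized observables with a fixed positive margin. Apply Lemma 1 to this open event and let the margin go to zero.

For (a), we may assume $I(U;B)>I(U;S)$ or equality, since otherwise the claim is trivial. Take $\beta=n$ in (10) and $\log M\le n(\bar\imath_1-\bar\imath_0)+a\sqrt n$. The same argument gives $P^*\ge\Pr[G_1-G_0>a]-o(1)$. This exceeds $1-\epsilon$ for large $n$ whenever $a<\sqrt{\operatorname{Var}(\imath_1-\imath_0)}\,\Phi^{-1}(\epsilon)$. ∎

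## 4 Distributed compression with quantum side information

Let $x=(x_1,\dots,x_r)$ have distribution $q$. Encoder $l$ sees $x_l$ and broadcasts a message from $[M_l]$. There are $k$ decoders, who hold the parts of a state $\rho^x$ on $B_1\cdots B_k$, and all of them must recover $x$. Let $P_{\rm bin}$ be the expected success probability when the encoders are independent uniformly random functions and the decoders are optimal for them. Define

$$Q=\max\ \sum_xq(x)\operatorname{tr}\Big[\rho^x\bigotimes_vT^v_x\Big],$$

where the maximum is over operators $T^v_x\ge0$ on $B_v$ such that

$$\sum_{x_{\mathcal S}}T^v_x\le\Big(\prod_{l\in\mathcal S}M_l\Big)I\quad\text{for all }v,\ \text{all }\mathcal S\subseteq[r]\text{ and all }x_{[r]\setminus\mathcal S}.\tag{12}$$

For one decoder this is a semidefinite program.

**Theorem 8.** We have $C_r^{-k}Q\le P_{\rm bin}\le P^*\le Q$. For one source, with $M=M_1$, we may take $C_1=2$, and for all sub-POVMs $\{\Lambda^v_x\}$,

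$$P_{\rm bin}\ge\sum_xq(x)\operatorname{tr}\Big[\rho^x\bigotimes_v\frac{M\Lambda^v_x}{I+(M-1)\Lambda^v_x}\Big].\tag{13}$$

*Proof.* For the upper bound, we may assume deterministic encoders $g=(g_1,\dots,g_r)$. Let $\{E^{v,m}_x\}_x$ be the POVM of decoder $v$ given messages $m$, and put $T^v_x=E_x^{v,g(x)}$. Grouping the sum in (12) by the messages of the encoders in $\mathcal S$ shows that (12) holds. The objective equals the success probability of the code.

For the lower bound, give each source letter a uniform phase. Divide the circle into $M_l$ equal arcs, and let $g_l(x_l)$ be the index of the arc containing the phase of $x_l$. For fixed messages, the bins are, after a rotation of the phases, codebooks with inclusion probabilities $1/M_l$.

Condition (12) says that $\|(T^v)^{1/2}\|_{[r]}\le1$. Theorem 3 therefore gives decoder $v$ an instrument with centers $(T^v_x/C_r)^{1/2}$. By Theorem 2, given $x$ and its messages, all decoders succeed with probability at least $C_r^{-k}\operatorname{tr}[\rho^x\bigotimes_vT^v_x]$.

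For one source, use Theorem 1 with weights $M\Lambda^v_x$ instead. This gives (13). The choice $\Lambda^v_x=T^v_x/M$ makes the $v$-th factor at least $T^v_x/2$. ∎

## 5 Local simultaneous state discrimination

Now suppose that no message is sent. The $k$ parties hold $\rho^x$ with probability $q(x)$, and all must guess $x$ without communicating. Majenz et al. [19] introduced this problem in connection with unclonable cryptography. They showed that pre-shared entanglement can help, and that the three-party problem is NP-hard even for classical inputs. They asked how the various success probabilities compare for quantum inputs, and whether they admit efficiently computable bounds.

Let $\omega$ be the optimal success probability with local measurements, and $\omega_{\rm ent}$ its supremum with arbitrary pre-shared entanglement. Define the semidefinite program

$$\bar\omega=\max\Big\{\sum_xq(x)\operatorname{tr}[\rho^x\Omega_x]\ :\ 0\le\Omega_x\le\Lambda^v_x\otimes I\ \text{ for all }x,v\Big\},$$

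where $\Omega_x$ acts on $B_1\cdots B_k$ and $\{\Lambda^v_x\}_x$ ranges over POVMs on $B_v$.

**Theorem 9.** For every ensemble,

$$\omega\le\omega_{\rm ent}\le\bar\omega\le\kappa_k\,\omega,\qquad\kappa_k=\inf_{b>0}\frac{kb}{(1-e^{-b})^k}.$$

Moreover, $\kappa_2<5$ and $\kappa_k\le2k\log(2k)$.

*Proof.* An entangled strategy defines a POVM $\{F_{x_1\dots x_k}\}$ on $B_1\cdots B_k$ whose $v$-th marginal acts on $B_v$ alone. Taking $\Omega_x=F_{x\dots x}$ shows $\omega_{\rm ent}\le\bar\omega$.

Let $(\Omega,\Lambda)$ be feasible. For $\delta>0$ we have $(\Omega_x+\delta)^{-1}\ge(\Lambda^v_x+\delta)^{-1}$. Summing over $v$, inverting, and letting $\delta\to0$ gives

$$\Omega_x\le k\Big(\sum_v\frac1{\Lambda^v_x}\Big)^{-1}.$$

Theorem 4 with all $b_v=b$ now provides random local measurements with

$$\mathbb E\Big[\bigotimes_vE^v_x\Big]\ge\frac{(1-e^{-b})^k}{kb}\,\Omega_x-\eta I .$$

Take the trace against $q(x)\rho^x$, sum over $x$, and let $\eta\to0$. The bounds on $\kappa_k$ follow from $b=5/4$ and $b=\log(2k)$. ∎

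**Remark 2.** The dependence on $k$ in $\bar\omega\le\kappa_k\omega$ is optimal up to the logarithm, even classically. Let $x$ be uniform on $[N]$, and give party $v$ the unordered pair $\{x,y_v\}$ for independent uniform $y_v\ne x$. Giving weight $1/2$ to both elements of each pair shows $\bar\omega\ge1/2$.

An optimal local strategy picks one element of each pair, so it is a tournament on $[N]$. Its score sequence is majorized by $(N-1,\dots,1,0)$. Hölder's inequality then gives $\omega\le\frac1N\sum_{j<N}(j/(N-1))^k$, which tends to $1/(k+1)$.

## 6 Conclusion

We constructed quantum likelihood coders whose Kraus operators depend holomorphically on the randomness of the codebook. This yields the product rule of [1] for entangled and sequential quantum terminals, and with it the extensions to channels with state and private-message Marton coding sought in [2].

The constant in Theorem 3 is not close to one, so that theorem does not by itself give vanishing error for joint searches of several codebooks. We do not know whether the exact classical factor holds there, or whether the constant in Theorem 4 can be removed. We have not treated common messages or entanglement-assisted codes, and Theorem 7 is an achievability result only.
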